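# A Convex Conformal Energy Minimization for the Computation of Circle Domain Parameterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal energy minimization (CEM) with boundary vertices on a circle is a nonconvex problem. We obtain a convex one by treating every boundary circle as the rim of a hole. Consider a genus-zero polyhedral surface with boundary and its conformal map onto a circle domain, or onto a domain with holes of any prescribed convex shapes. We prove that this map, with its pole smoothed, is the unique minimizer up to translation of a convex quadratic energy on a convex cone. The value of the energy bounds the squared error with constant one. On a triangular mesh, the problem again has a unique solution up to translation. For circular holes and any 3-connected mesh with positive cotangent weights, the solution is an embedding outside the face that carries the pole, and each hole is a polygon contained in its disk. In this case, we give an algorithm with an explicit convergence rate whose iterates are all such embeddings. Under quasi-uniform refinement of a fixed surface, the discrete solutions converge to the conformal map away from the pole. Convexity also yields a sharp rigidity inequality for countably connected domains with convex holes.

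**Key words.** circle domain, conformal energy minimization, multiply connected surface, convex optimization, Tutte embedding

**AMS subject classifications.** 30C20, 30C30, 65D18, 65N30, 90C25

## 1. Introduction

A conformal parameterization transfers computations on a surface to a canonical planar domain without distorting angles. For a genus-zero surface with finitely many boundary curves, Koebe's theorem [15] provides a *circle domain*, the complement of disjoint disks in the Riemann sphere. Courant, Manel, and Shiffman [8] replaced the disks by homothetic copies of given convex sets, and Brandt [5] and Harrington [11] allowed general shapes. He and Schramm [12] proved existence and uniqueness of countably connected circle domains, and existence in arbitrary connectivity has recently been announced [19].

Computational methods for circle domains include Koebe's iteration [28], discrete Ricci flow [14], discrete conformal equivalence [3], and quasi-conformal correction [7]. The variational methods in [3, 14], like the classical one of Schiffer and Hawley [22], take the conformal factor as the unknown and rely on the constant curvature of circles.

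CEM [13, 20] takes the map itself as the unknown. Kuo, Lin, Yueh, and Yau [16] developed a gradient method for disk-shaped CEM in which the boundary vertices move on the unit circle. That problem is nonconvex, and constant maps are global minimizers. They obtained a nontrivial local minimizer with distinct boundary points under two conditions: a hypothesis on a Schur complement, and a sufficiently large weight on the area term. Tan and Zhang [26] added a penalty against degeneration. Dym, Slutsky, and Lipman [9] found that the problem becomes linear for a simply connected domain if the target is a triangle.

In this paper, we give a convex CEM for curved boundaries and any finite connectivity. We only require each boundary curve to be mapped *into* a disk of unknown center and radius, and we add the area of that disk to the Dirichlet energy. Both the constraint and the added term are convex. The contributions are as follows.

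- The relaxation is exact, for disks and for arbitrary convex shapes, and the energy is an upper bound for the squared error (Theorems 2.2 and 2.3). The same convexity gives a sharp quantitative form of the He–Schramm uniqueness theorem, valid for arbitrary convex holes (Theorem 2.4).
- For disks, the discrete problem is a second-order cone program. On every 3-connected mesh with positive cotangent weights, however coarse, its solution is an embedding outside the face containing the pole (Theorem 5.1).
- On these meshes, the solution is the limit of embeddings that each cost one sparse linear solve. The squared error after $\nu$ steps is $O(1/\nu)$, with an explicit constant (Theorem 4.2).
- On quasi-uniform triangulations of a fixed polyhedral surface, the discrete solutions converge away from the pole. For disks, the rate is that of interpolation (Theorem 6.2).

To our knowledge, no earlier mesh method for circle domains was known to combine uniqueness, injectivity on the given mesh, and a convergence rate.

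Several ingredients come from earlier work. Charging each hole a squared size is the idea of Schramm's transboundary extremal length [24]. Bonk [4] used area deficits of holes to characterize square domains among univalent maps, which do not form a convex class. Our discrete pole is that of Angenent et al. [1], and our reweighting is in the spirit of Lawson's algorithm [17].

We identify $\mathbb C$ with $\mathbb R^2$ and write $x\cdot y$ for the real inner product. The area of a set $P$ is $|P|$. A convex body is a compact convex set with nonempty interior. Bold letters denote vectors, and $\mathtt B_k$ is the index set of the $n_k$ vertices on the $k$th boundary curve.

Section 2 treats the continuous problem, and Section 3 discretizes it. The algorithm is analyzed in Section 4. Bijectivity is proved in Section 5 and convergence under refinement in Section 6. Section 7 contains concluding remarks.

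## 2. Conformal maps and convex CEMs

Let $\mathcal M$ be a compact, connected, oriented polyhedral surface of genus zero with boundary curves $\Gamma_1,\dots,\Gamma_m$, $m\ge1$. For a vertex $v$ with total angle $\vartheta_v$, put $\gamma_v=2\pi/\vartheta_v$ if $v$ is interior and $\gamma_v=\pi/\vartheta_v$ otherwise. In polar coordinates about $v$, a conformal coordinate is $\xi=\varrho^{\gamma_v}e^{\mathrm i\gamma_v\varphi}$.

Fix a point $p$ inside a face, an isometric complex coordinate $z$ with $z(p)=0$, and convex bodies $K_1,\dots,K_m$. We use the following known existence theorem.

**Theorem 2.1** ([15] for disks; [5, 11] in general). *There are disjoint sets $P_k^*=c_k^*+r_k^*K_k$ with $r_k^*>0$ and a conformal map $\kappa$ from the interior of $\mathcal M$ onto $\Omega=\overline{\mathbb C}\setminus\bigcup_kP_k^*$ such that $\kappa=1/z+O(1)$ at $p$ and $\Gamma_k$ corresponds to $\partial P_k^*$.*

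By Carathéodory's theorem, $\kappa$ extends to a homeomorphism $\mathcal M\to\overline\Omega$.

### 2.1. The convex energy

For a continuous map $f:\mathcal M\to\mathbb C$ of class $H^1$, the Dirichlet energy and the signed area are

$$
E_D(f)=\frac12\int_{\mathcal M}|\nabla f|^2=\int_{\mathcal M}\big(|f_z|^2+|f_{\bar z}|^2\big),\qquad A(f)=\int_{\mathcal M}\big(|f_z|^2-|f_{\bar z}|^2\big).
$$

Both are independent of the local conformal coordinates. The usual conformal energy is $E_D-A=2\int|f_{\bar z}|^2$.

We first smooth the pole. Let $\sigma\ge0$ be a smooth radial function with $\int\sigma=\pi$, supported in a disk $U=\{|z|<\varepsilon\}$ inside the face. Put $s(\varrho)=\pi^{-1}\int_{|z|<\varrho}\sigma$, and define

$$
f^*=\kappa+\frac{s(|z|)-1}{z}\ \text{ in }U,\qquad f^*=\kappa\ \text{ outside }U. \tag{2.1}
$$

Then $f^*$ is smooth in $U$, and $f^*_{\bar z}=s'(|z|)/(2|z|)=\sigma$.

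A triple $(f,\mathbf c,\mathbf r)$, with $f$ continuous and of class $H^1$, is *admissible* if

$$
r_k\ge0\quad\text{and}\quad f(\Gamma_k)\subset c_k+r_kK_k,\qquad k=1,\dots,m. \tag{2.2}
$$

No injectivity or ordering is imposed. Since $rK+r'K=(r+r')K$ for convex $K$, the admissible triples form a convex cone. We define

$$
E(f,\mathbf r)=2\int_{\mathcal M}|f_{\bar z}-\sigma|^2+A(f)+\sum_k|K_k|r_k^2. \tag{2.3}
$$

For piecewise linear $f$, Stokes' theorem gives $A(f)=-\sum_kA_k(f)$. Here $A_k(f)$ is the signed area enclosed by $f(\Gamma_k)$ when $\Gamma_k$ is traversed with $\mathcal M$ on its right. Thus $E$ is a conformal energy plus the area deficits of the holes. Expanding the square gives

$$
E(f,\mathbf r)=E_D(f)+\sum_k|K_k|r_k^2-\ell(f)+2\int\sigma^2,\qquad \ell(f)=4\operatorname{Re}\int\sigma f_{\bar z}, \tag{2.4}
$$

so $E$ is a convex quadratic function.

**Theorem 2.2** (Exactness). *We have $E(f^*,\mathbf r^*)=0$, and every admissible triple satisfies*

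$$
E_D(f-f^*)+\sum_k|K_k|(r_k-r_k^*)^2\le E(f,\mathbf r). \tag{2.5}
$$

*In particular, $(f^*,\mathbf c^*,\mathbf r^*)$ is the unique minimizer of $E$ up to translation.*

*Proof.* Write $A(\cdot,\cdot)$ for the symmetric bilinear form of $A$. Since $f^*_{\bar z}=\sigma$, the first term of (2.3) equals $E_D(f-f^*)-A(f-f^*)$. Hence

$$
E(f,\mathbf r)=E_D(f-f^*)+2A(f,f^*)-A(f^*)+\sum_k|K_k|r_k^2. \tag{2.6}
$$

Transport all maps by $\kappa$ to the Lipschitz domain $\Omega$ of the sphere, with coordinate $\zeta$. There $f^*$ is smooth and equals $\zeta$ near $\partial\Omega$. By Stokes' theorem,

$$
2A(f,f^*)=\int_\Omega\big(df^1\wedge df^{*2}+df^{*1}\wedge df^2\big)=-\sum_k\int_{\partial P_k^*}f\cdot\mathsf n\,ds, \tag{2.7}
$$

where $\mathsf n$ is the outer unit normal of $P_k^*$. Taking $f=f^*$ gives $A(f^*)=-\sum_k|K_k|r_k^{*2}$, and therefore $E(f^*,\mathbf r^*)=0$.

For $\zeta\in\partial P_k^*$, the point $(\zeta-c_k^*)/r_k^*$ maximizes $x\cdot\mathsf n$ over $K_k$. So (2.2) implies

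$$
(f-c_k)\cdot\mathsf n\le \frac{r_k}{r_k^*}(\zeta-c_k^*)\cdot\mathsf n .
$$

Integration gives $\int_{\partial P_k^*}f\cdot\mathsf n\,ds\le2|K_k|r_kr_k^*$. Substituting this into (2.6) and (2.7) proves (2.5). At a minimizer, $f-f^*$ is constant and $\mathbf r=\mathbf r^*$, and then (2.2) determines $\mathbf c$. ∎

### 2.2. A version without a pole

Suppose, in this subsection only, that $\mathcal M$ has one more boundary curve $\Gamma_0$, divided into three arcs. Match the arcs in positive order with the sides of a triangle $T$. By [23, Theorem 9.1], there is a conformal map $\kappa_T$ onto a domain $\Omega_T=\operatorname{int}T\setminus\bigcup_kP_k^*$ that takes each arc to its side and $\Gamma_k$ to $\partial P_k^*$. Here the $P_k^*=c_k^*+r_k^*K_k$ are disjoint subsets of $\operatorname{int}T$, with $r_k^*>0$.

**Theorem 2.3.** *If $(f,\mathbf c,\mathbf r)$ is admissible and $f$ maps each arc of $\Gamma_0$ into the line through the corresponding side, then*

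$$
E_D(f-\kappa_T)+\sum_k|K_k|(r_k-r_k^*)^2\le E_D(f)+\sum_k|K_k|r_k^2-|T|.
$$

*The right-hand side vanishes at $(\kappa_T,\mathbf r^*)$.*

*Proof.* On $\Omega_T$, we have $E_D(f)=E_D(f-\zeta)+\int_{\Omega_T}\operatorname{div}f-|\Omega_T|$. The condition on $\Gamma_0$ gives $\int_{\partial T}f\cdot\mathsf n\,ds=2|T|$. With the boundary estimate in the preceding proof,

$$
\int_{\Omega_T}\operatorname{div}f\ge2|T|-2\sum_k|K_k|r_kr_k^*.
$$

Both assertions follow from $E_D(\kappa_T)=|\Omega_T|=|T|-\sum_k|K_k|r_k^{*2}$. ∎

For a piecewise linear map on any mesh, the right-hand side is a computable error bound. The case without holes is the variational principle of [9].

### 2.3. Rigidity in countable connectivity

Let $V$ denote the mixed area, so that $|aP+bP'|=a^2|P|+2abV(P,P')+b^2|P'|$ for compact convex sets and $a,b\ge0$. Recall that a homeomorphism $f$ between domains of the sphere pairs their complementary components $P$ and $P'$ so that $f(\zeta)$ approaches $P'$ when $\zeta$ approaches $P$.

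**Theorem 2.4.** *Let $\Omega,\Omega'\ni\infty$ be domains with countably many complementary components, all convex, with points and segments allowed. Let $f:\Omega\to\Omega'$ be a $C^1$ diffeomorphism that is holomorphic near $\infty$, with $f(\zeta)=\zeta+O(1)$. Denote the paired components by $P_k$ and $P_k'$. Then*

$$
\int_\Omega|f_\zeta-1|^2\le\int_\Omega|f_{\bar\zeta}|^2+\sum_k\big(2V(P_k,P_k')-|P_k|-|P_k'|\big). \tag{2.8}
$$

*If in every pair the two sets are positively homothetic or one is a point, then*

$$
\int_\Omega|f_\zeta-1|^2+\sum_k\Big(\sqrt{|P_k|}-\sqrt{|P_k'|}\Big)^2\le\int_\Omega|f_{\bar\zeta}|^2. \tag{2.9}
$$

*Proof.* We may assume that $\int|f_{\bar\zeta}|^2<\infty$. Fix $0<t<1$, and put

$$
g=(1-t)\zeta+tf,\qquad P_k^t=(1-t)P_k+tP_k',\qquad \Omega_R=\Omega\cap\{|\zeta|<R\}.
$$

For large $R$, the map $g$ takes $|\zeta|=R$ to a positively oriented Jordan curve. By the Laurent expansion, its interior $\Delta_R$ has area $\pi R^2+o(1)$. The same holds for $f$.

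Let $x\in\Delta_R\setminus\bigcup_kP_k^t$ be a regular value of $g$. We claim that $x$ has a preimage in $\Omega_R$ with positive Jacobian. Choose convex open sets $N_k\supset P_k^t$ that omit $x$. Then choose open sets $O_k$ with $P_k\subset O_k\subset\{|\zeta|<R\}$ and $g(O_k\cap\Omega)\subset N_k$.

A component of a compact set has arbitrarily small relatively clopen neighborhoods. By compactness, $\mathbb C\setminus\Omega$ therefore splits into finitely many disjoint compact pieces, each contained in some $O_k$. Near each piece, use a smooth cutoff to interpolate between $g$ and a constant in $N_k$, with the cutoffs supported in disjoint subsets of the respective $O_k$. This produces a $C^1$ map on $\{|\zeta|\le R\}$ that has degree one at $x$ and agrees with $g$ near every preimage of $x$. The claim follows.

The Jacobian of $g$ is at most $|g_\zeta|^2$. Sard's theorem and the area formula now give

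$$
\pi R^2+o(1)\le\int_{\Omega_R}|g_\zeta|^2+\sum_k|P_k^t|. \tag{2.10}
$$

We insert into (2.10) the identities

$$
\begin{aligned}
|g_\zeta|^2&=(1-t)+t|f_\zeta|^2-t(1-t)|f_\zeta-1|^2,\\
|P_k^t|&=(1-t)|P_k|+t|P_k'|+t(1-t)\big(2V(P_k,P_k')-|P_k|-|P_k'|\big),\\
|\Omega_R|&=\pi R^2-\sum_k|P_k|,\\
\int_{\Omega_R}|f_\zeta|^2&=\pi R^2-\sum_k|P_k'|+\int_\Omega|f_{\bar\zeta}|^2+o(1).
\end{aligned}
$$

Let $R\to\infty$, divide by $t(1-t)$, and let $t\to0$. This proves (2.8). Under the last hypothesis, $V(P_k,P_k')=\sqrt{|P_k||P_k'|}$, which gives (2.9). ∎

Equality holds in (2.9) whenever $f-\zeta$ has compact support in $\Omega\cap\mathbb C$, so the constant is sharp. For conformal $f$, (2.9) forces $f$ to be a translation. This recovers the uniqueness theorems of Shiffman [25] for finitely many convex holes and of He and Schramm [12] for countably many disks. No bound on the eccentricity of the holes is needed.

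## 3. Discrete version of convex CEMs

We now regard $\mathcal M$ as a simplicial triangular mesh. A piecewise linear map is represented by its vector $\mathbf f$ of vertex values, and

$$
E_D(\mathbf f)=\frac12\sum_{[v_i,v_j]}w_{ij}|f_i-f_j|^2=\frac12\mathbf f^{\mathsf H}L\mathbf f .
$$

Here $w_{ij}$ is half the sum of the cotangents of the one or two angles opposite the edge [20]. On every mesh, $L$ is positive semidefinite and its kernel consists of the constants.

Let $F_0$ be the face containing $p$, and let $\phi_i$ be the hat functions. As $\sigma$ is supported in $F_0$,

$$
\ell(\mathbf f)=4\pi\operatorname{Re}f_{\bar z}|_{F_0}=\operatorname{Re}(\mathbf b^{\mathsf H}\mathbf f),\qquad b_i=4\pi\,\partial_z\phi_i|_{F_0}. \tag{3.1}
$$

The vector $\mathbf b$ is supported on the three vertices of $F_0$, and its entries sum to zero. By convexity, (2.2) needs to be checked only at vertices. Dropping the constant in (2.4), we obtain the *convex CEM problem*

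$$
\begin{aligned}
\text{minimize}\quad&\Psi(\mathbf f,\mathbf r)=\tfrac12\mathbf f^{\mathsf H}L\mathbf f+\sum_k|K_k|r_k^2-\operatorname{Re}(\mathbf b^{\mathsf H}\mathbf f)\\
\text{subject to}\quad&f_j\in c_k+r_kK_k,\quad r_k\ge0,\qquad j\in\mathtt B_k,\ k=1,\dots,m.
\end{aligned} \tag{3.2}
$$

This is a convex quadratic program for polygons and a second-order cone program for disks.

**Theorem 3.1.** *On every mesh, (3.2) has a minimizer $(\hat{\mathbf f},\hat{\mathbf c},\hat{\mathbf r})$. The vector $\hat{\mathbf r}$ is unique, and $\hat{\mathbf f}$ is unique up to translation.*

*Proof.* The problem is translation invariant, so we may fix $f_1=0$. Then $\Psi$ is strictly convex and coercive in $(\mathbf f,\mathbf r)$. The feasible set is nonempty, closed, and convex, and on it $\mathbf c$ is bounded in terms of $(\mathbf f,\mathbf r)$. ∎

From here through Section 5, every $K_k$ is the closed unit disk. Then $\hat c_k+\hat r_kK_k$ is the smallest disk containing $\hat f(\Gamma_k)$, so $\hat{\mathbf f}$ determines $\hat{\mathbf c}$.

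Let $\Lambda$ be the set of vectors $\boldsymbol\lambda\ge0$, indexed by the boundary vertices, with $\sum_{j\in\mathtt B_k}\lambda_j=1$ for every $k$. For $\mathbf x=(\mathbf f,\mathbf c)$ and $j\in\mathtt B_k$, put $y_j(\mathbf x)=f_j-c_k$. Define

$$
q_{\boldsymbol\lambda}(\mathbf x)=E_D(\mathbf f)+\pi\sum_j\lambda_j|y_j(\mathbf x)|^2,\qquad
D(\boldsymbol\lambda)=\min_{\mathbf x}\big\{q_{\boldsymbol\lambda}(\mathbf x)-\operatorname{Re}(\mathbf b^{\mathsf H}\mathbf f)\big\}. \tag{3.3}
$$

The form $q_{\boldsymbol\lambda}$ is the energy of an augmented network. It has a *hub* in the $k$th hole, joined to each $j\in\mathtt B_k$ by a *spoke* of weight $2\pi\lambda_j$. If $L_{\boldsymbol\lambda}$ is its Laplacian, the minimizer $\mathbf x^{\boldsymbol\lambda}=(\mathbf f^{\boldsymbol\lambda},\mathbf c^{\boldsymbol\lambda})$ solves

$$
L_{\boldsymbol\lambda}\mathbf x^{\boldsymbol\lambda}=\begin{bmatrix}\mathbf b\\\mathbf 0\end{bmatrix}. \tag{3.4}
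$$

Since $q_{\boldsymbol\lambda}$ is positive definite modulo translations, $\mathbf x^{\boldsymbol\lambda}$ is unique up to translation and depends smoothly on $\boldsymbol\lambda$. The function $D$ is concave, being a minimum of affine functions, and

$$
\frac{\partial D}{\partial\lambda_j}=\pi\rho_j^2,\qquad\rho_j=|y_j(\mathbf x^{\boldsymbol\lambda})|. \tag{3.5}
$$

**Lemma 3.2.** *Let $\hat{\boldsymbol\lambda}$ maximize $D$ on $\Lambda$. Then $(\hat{\mathbf f},\hat{\mathbf c})=\mathbf x^{\hat{\boldsymbol\lambda}}$ up to translation, and $|\hat f_j-\hat c_k|=\hat r_k$ whenever $j\in\mathtt B_k$ and $\hat\lambda_j>0$. Moreover,*

$$
E_D(\mathbf f^{\boldsymbol\lambda}-\hat{\mathbf f})\le D(\hat{\boldsymbol\lambda})-D(\boldsymbol\lambda)\qquad\text{for all }\boldsymbol\lambda\in\Lambda. \tag{3.6}
$$

*Proof.* For every feasible triple and every $\boldsymbol\lambda\in\Lambda$,

$$
\Psi(\mathbf f,\mathbf r)\ge q_{\boldsymbol\lambda}(\mathbf x)-\operatorname{Re}(\mathbf b^{\mathsf H}\mathbf f)=D(\boldsymbol\lambda)+q_{\boldsymbol\lambda}(\mathbf x-\mathbf x^{\boldsymbol\lambda}). \tag{3.7}
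$$

At $\hat{\boldsymbol\lambda}$, put $r_k=\max_{j\in\mathtt B_k}\rho_j$. By (3.5) and maximality, $\rho_j=r_k$ whenever $\hat\lambda_j>0$. Thus $(\mathbf x^{\hat{\boldsymbol\lambda}},\mathbf r)$ is feasible and has $\Psi=D(\hat{\boldsymbol\lambda})$. By (3.7), it is the minimizer. Applying (3.7) to it gives (3.6). ∎

The next two sections use the following conditions.

**Assumption 3.3.** (i) Every weight $w_{ij}$ is positive. (ii) The edge graph of $\mathcal M$ is 3-connected.

Condition (i) says that the mesh is strictly Delaunay and that the angles opposite boundary edges are acute. Condition (ii) holds, for example, if there is an interior vertex and no interior edge joins two boundary vertices.

## 4. Reweighting method and its convergence

We maximize $D$ by increasing the weights of the longer spokes. The step size comes from one preliminary linear solve.

**Algorithm 4.1** (Reweighting method for convex CEM).

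**Input:** A mesh, a face $F_0$, and a number of steps $N$.
**Output:** A map $\mathbf f^{(N)}$.

1. Solve $L\mathbf f^\circ=\mathbf b$, and set $d=\sum_k\operatorname{diam}\{f_j^\circ:j\in\mathtt B_k\}$.
2. Set $\lambda_j^{(0)}=1/n_k$ for $j\in\mathtt B_k$.
3. For $\nu=0,\dots,N$, solve (3.4) with $\boldsymbol\lambda=\boldsymbol\lambda^{(\nu)}$ to obtain $\mathbf f^{(\nu)}$ and the lengths $\rho_j$. Then set
$$
\lambda_j^{(\nu+1)}=\frac{\lambda_j^{(\nu)}\exp\big(\rho_j^2/(2d^2)\big)}{\sum_{i\in\mathtt B_k}\lambda_i^{(\nu)}\exp\big(\rho_i^2/(2d^2)\big)},\qquad j\in\mathtt B_k.
$$

The analysis rests on a bound for the spoke lengths that is independent of the weights.

**Lemma 4.1.** *Under Assumption 3.3(i), $\rho_j\le d$ for every positive $\boldsymbol\lambda\in\Lambda$ and every boundary vertex $j$.*

*Proof.* Let $j\in\mathtt B_k$. Send a unit current through the augmented network from $j$ to the $k$th hub, and let $\mathbf g$ be the resulting real potential on the mesh vertices. By (3.4) and symmetry of the Laplacians,

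$$
f_j^{\boldsymbol\lambda}-c_k^{\boldsymbol\lambda}=\mathbf g^\top\mathbf b=(L\mathbf g)^\top\mathbf f^\circ=f_j^\circ-\sum_l\sum_{i\in\mathtt B_l}I_if_i^\circ,
$$

where $I_i$ is the current from $i$ into its hub.

By the maximum principle, the $k$th hub has the lowest potential. Hence the $I_i$ with $i\in\mathtt B_k$ are nonnegative and sum to one. It follows that $|f_j^\circ-\sum_{\mathtt B_k}I_if_i^\circ|\le\operatorname{diam}f^\circ(\Gamma_k)$.

For $l\ne k$, the $I_i$ with $i\in\mathtt B_l$ sum to zero. Consider the set of nodes whose potential exceeds that of the $l$th hub. Every edge leaving this set carries positive current, and the total is at most one. So the positive $I_i$ with $i\in\mathtt B_l$ sum to at most one, and $|\sum_{\mathtt B_l}I_if_i^\circ|\le\operatorname{diam}f^\circ(\Gamma_l)$. Adding these bounds proves the lemma. ∎

Under Assumption 3.3 we have $d>0$, because Theorem 5.1, whose proof is independent of this section, shows that the $\rho_j$ cannot all vanish.

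**Theorem 4.2** (Convergence Theorem). *Under Assumption 3.3, the iterates of Algorithm 4.1 satisfy*

$$
E_D(\mathbf f^{(\nu)}-\hat{\mathbf f})\le\frac{2\pi d^2}{\nu}\sum_{k=1}^m\log n_k,\qquad\nu\ge1. \tag{4.1}
$$

*Proof.* Vary a positive $\boldsymbol\lambda$ in a direction $\boldsymbol\delta$ tangent to $\Lambda$, and let $\dot{\mathbf x}$ be the derivative of $\mathbf x=\mathbf x^{\boldsymbol\lambda}$. Differentiating (3.4) and (3.5) gives

$$
q_{\boldsymbol\lambda}(\dot{\mathbf x})=-\pi\sum_j\delta_j\,y_j(\mathbf x)\cdot y_j(\dot{\mathbf x})=-\tfrac12D''.
$$

By the Cauchy–Schwarz inequality, the middle term is at most $\big(\pi\sum_j\delta_j^2\rho_j^2/\lambda_j\big)^{1/2}q_{\boldsymbol\lambda}(\dot{\mathbf x})^{1/2}$. Lemma 4.1 then yields

$$
-D''\le\beta\sum_j\frac{\delta_j^2}{\lambda_j},\qquad\beta=2\pi d^2. \tag{4.2}
$$

We finish with the relative smoothness argument of [2, 18]. Put

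$$
H(\boldsymbol\mu,\boldsymbol\lambda)=\sum_j\mu_j\log\frac{\mu_j}{\lambda_j},\qquad
M(\boldsymbol\mu)=D(\boldsymbol\lambda)+\nabla D(\boldsymbol\lambda)^\top(\boldsymbol\mu-\boldsymbol\lambda)-\beta H(\boldsymbol\mu,\boldsymbol\lambda).
$$

By (4.2), $D+\beta H(\cdot,\boldsymbol\lambda)$ is convex on $\Lambda$, so $D\ge M$. If $\boldsymbol\lambda^+$ is the update of $\boldsymbol\lambda$, direct substitution gives $M(\boldsymbol\lambda^+)=M(\boldsymbol\mu)+\beta H(\boldsymbol\mu,\boldsymbol\lambda^+)$ for all $\boldsymbol\mu\in\Lambda$. Concavity of $D$ now implies

$$
D(\boldsymbol\lambda^+)\ge D(\boldsymbol\mu)-\beta H(\boldsymbol\mu,\boldsymbol\lambda)+\beta H(\boldsymbol\mu,\boldsymbol\lambda^+).
$$

Taking $\boldsymbol\mu=\boldsymbol\lambda$ shows that $D$ does not decrease along the iteration. Taking $\boldsymbol\mu=\hat{\boldsymbol\lambda}$ and summing gives

$$
\nu\big(D(\hat{\boldsymbol\lambda})-D(\boldsymbol\lambda^{(\nu)})\big)\le\beta H(\hat{\boldsymbol\lambda},\boldsymbol\lambda^{(0)})\le\beta\sum_k\log n_k.
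$$

Now apply (3.6). ∎

*Remark 4.3.* By concavity, the right-hand side of (3.6) is at most $\pi\sum_k\big(\max_{\mathtt B_k}\rho_j^2-\sum_{\mathtt B_k}\lambda_j\rho_j^2\big)$. This quantity is available at every step and gives a rigorous stopping test.

## 5. Bijectivity of the minimizer of convex CEM

We use Tutte's theorem [27] in its weighted form [10]. Let a 3-connected plane graph have positive edge weights and a triangular outer face. Place the outer vertices at noncollinear points and every other vertex at the weighted mean of its neighbors. Then the straight-line drawing is an embedding, and its bounded faces are nondegenerate convex polygons.

Let $\mathcal M_0$ be $\mathcal M$ with the open triangle $F_0$ removed.

**Theorem 5.1.** *Suppose that Assumption 3.3 holds. For every $\boldsymbol\lambda\in\Lambda$, the map $f^{\boldsymbol\lambda}$ is an orientation-preserving homeomorphism from $\mathcal M_0$ onto a triangle with $m$ disjoint open polygons removed. In particular, this holds for every iterate of Algorithm 4.1 and for the minimizer $\hat f$. For $\hat f$, the $k$th polygon lies in the disk with center $\hat c_k$ and radius $\hat r_k>0$, and its vertices with $\hat\lambda_j>0$ lie on the circle.*

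*Proof.* We first examine the three vertices of $F_0$. Let $S$ be the Schur complement of $L_{\boldsymbol\lambda}$ onto them. It is real and symmetric, annihilates constants, and is positive definite on $\mathbf 1^\perp$. By (3.4),

$$
S\,\mathbf f^{\boldsymbol\lambda}_{F_0}=\mathbf b_{F_0}.
$$

Applying such a matrix to the vertex vector of a triangle multiplies its signed area by $\det(S|_{\mathbf 1^\perp})>0$.

The stiffness matrix $S_0$ of the single face $F_0$ has the same properties. If $\mathbf z$ lists the coordinates of its vertices, then $(S_0\mathbf z)_i=|F_0|\nabla\phi_i$, with gradients written as complex numbers. Since $b_i=2\pi\overline{\nabla\phi_i}$, the triangle $\mathbf b_{F_0}$ is nondegenerate and has the orientation opposite to that of $F_0$. The same is therefore true of $\mathbf f^{\boldsymbol\lambda}_{F_0}$.

Next, regard the edge graph as a graph on the sphere in which each hole is a face. We modify each hole according to its number of spokes of positive weight.

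*Case I: at least three spokes.* Add the hub and these spokes.

*Case II: exactly two spokes, ending at $i$ and $j$.* Eliminating the hub from (3.4) produces an edge $[v_i,v_j]$ of weight $2\pi\lambda_i\lambda_j$. Draw it inside the hole, or add this weight to the edge if it already exists.

*Case III: exactly one spoke.* The hub equation says that this spoke has length zero. It exerts no force, so we add nothing.

Adding an edge, or a vertex with at least three neighbors, preserves 3-connectivity. The resulting graph is thus planar and 3-connected, its weights are positive, and every mesh triangle is one of its faces. By (3.4), every vertex outside $F_0$ is the weighted mean of its neighbors.

Tutte's theorem, with $F_0$ as the outer face, shows that $f^{\boldsymbol\lambda}$ embeds $\mathcal M_0$ in the triangle $f^{\boldsymbol\lambda}(F_0)$. The part left uncovered consists of the polygons bounded by the curves $f^{\boldsymbol\lambda}(\Gamma_k)$. The face $F_0$ and its complement in the sphere induce opposite orientations on $\partial F_0$. As $f^{\boldsymbol\lambda}$ reverses the orientation of $F_0$, it preserves that of $\mathcal M_0$.

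The assertions about $\hat f$ follow from Lemma 3.2, the constraints in (3.2), and injectivity on $\Gamma_k$. ∎

## 6. Convergence under mesh refinement

We fix $\mathcal M$, $p$, and $z$, and again allow arbitrary convex bodies. Let $\mathcal T_h$ be triangulations of $\mathcal M$ by flat triangles. We assume that they are *quasi-uniform*: every face has diameter at most $h$ and inradius at least a fixed multiple of $h$. Assumption 3.3 is not needed for convergence.

Let $X_h$ be the space of piecewise linear maps and $I_h$ the nodal interpolation operator. Choose a closed face $F_0$ of $\mathcal T_h$ containing $p$, and let $(f_h,\mathbf c_h,\mathbf r_h)$ solve (3.2). Its linear term is

$$
\ell_h(g)=4\pi\operatorname{Re}g_{\bar z}|_{F_0}.
$$

Put $U_\alpha=\{|z|<\alpha\varepsilon\}$, where $\varepsilon$ is any fixed number such that $\overline{U_3}$ lies inside a face of $\mathcal M$. In this section, $\ell$ is the functional (2.4) for a fixed $\sigma$ supported in $U_1$. We write $a(u,v)=\int\nabla u\cdot\nabla v$. Constants $C$ are independent of $h$, which is assumed small.

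The first step compares the two linear terms.

**Lemma 6.1.** *There is $e_h\in X_h$, vanishing outside $U_3$, such that*

$$
|\ell_h(g)-a(e_h,g)-\ell(g)|\le Ch\|\nabla g\|_{L^2}\qquad\text{for all }g\in X_h. \tag{6.1}
$$

*Proof.* Let $X_h^0$ consist of the elements of $X_h$ that vanish outside $U_3$. Define $e_h\in X_h^0$ by $a(e_h,\chi)=(\ell_h-\ell)(\chi)$ for all $\chi\in X_h^0$. The left-hand side of (6.1) vanishes on $X_h^0$. We may therefore assume that $g$ is $a$-orthogonal to $X_h^0$, so that $a(e_h,g)=0$. We may also assume that $g$ has mean zero on $U_3$.

Take $\eta\in C_c^\infty(U_3)$ equal to one on $U_2$. Define $v\in H_0^1(U_3)$ by $a(v,\psi)=a(g,\eta\psi)$ for all $\psi\in H_0^1(U_3)$. Choosing $\psi$ with $-\Delta\psi=v$ and using $H^2$ regularity on the disk, we get

$$
\|v\|_{L^2}^2=a\big(g,\eta\psi-I_h(\eta\psi)\big)\le Ch\|\nabla g\|_{L^2}\|v\|_{L^2}.
$$

The function $u=g-v$ is harmonic in $U_2$. By the Poincaré inequality and interior regularity, $\|u\|_{C^2(U_{7/4})}\le C\|\nabla g\|_{L^2}$.

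Moreover, $a(u-g,\chi)=0$ for all $\chi\in X_h$ supported in $U_{3/2}$. For such a pair on quasi-uniform meshes, the interior estimate of Schatz and Wahlbin [21] states that

$$
\|u-g\|_{W^{1,\infty}(U_1)}\le C\Big(\inf_{\chi\in X_h}\|u-\chi\|_{W^{1,\infty}(U_{3/2})}+\|u-g\|_{L^2(U_{3/2})}\Big).
$$

The right-hand side is at most $Ch\|\nabla g\|_{L^2}$. Since $\sigma$ is radial, the mean value property gives $\ell(u)=4\pi\operatorname{Re}u_{\bar z}(p)$. Both $\ell(g)$ and $\ell_h(g)$ are thus within $Ch\|\nabla g\|_{L^2}$ of this number. ∎

**Theorem 6.2.** *For arbitrary convex bodies and quasi-uniform triangulations,*

$$
\|\nabla(f_h-\kappa)\|_{L^2(\mathcal M\setminus U_3)}+|\mathbf r_h-\mathbf r^*|\longrightarrow0\qquad\text{as }h\to0. \tag{6.2}
$$

*If all $K_k$ are disks, this quantity is at most $Ch^\gamma$, where $\gamma=\min\{1,\min_v\gamma_v\}$. In that case, after a translation of $f_h$,*

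$$
\sup_{\mathcal M\setminus U_3}|f_h-\kappa|\le Ch^\gamma|\log h|^{1/2}. \tag{6.3}
$$

*Proof.* Write $\|(f,\mathbf r)\|^2=E_D(f)+\sum_k|K_k|r_k^2$. Let $(\tilde f_h,\tilde{\mathbf r}_h)$ minimize $E$, or equivalently $\|\cdot\|^2-\ell$, over admissible triples with $f\in X_h$.

Since $e_h$ vanishes on the boundary, $(f_h-e_h,\mathbf r_h)$ minimizes $\|\cdot\|^2-\ell'$ over the same convex set, where $\ell'=\ell_h-a(e_h,\cdot)$. Let $\Delta$ be the second minimizer minus the first. Adding their variational inequalities gives $2\|\Delta\|^2\le(\ell'-\ell)(\Delta)$, so $\|\Delta\|\le Ch$ by Lemma 6.1. Together with Theorem 2.2, this shows that

$$
\|(f_h-e_h-f^*,\ \mathbf r_h-\mathbf r^*)\|\le Ch+E(g,\mathbf r)^{1/2} \tag{6.4}
$$

for every admissible triple $(g,\mathbf c,\mathbf r)$ with $g\in X_h$.

For general bodies, let $g$ be a quasi-interpolant of $f^*$ defined by local averages [6]. Since $f^*$ is continuous and of class $H^1$, these maps converge to $f^*$ both uniformly and in $H^1$. Dilating each $P_k^*$ about an interior point by a factor $1+o(1)$ makes $g$ admissible. Then $E(g,\mathbf r)\to E(f^*,\mathbf r^*)=0$. Outside $U_3$ we have $e_h=0$ and $f^*=\kappa$, so (6.2) follows.

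For disks, take $g=I_hf^*$ and $(\mathbf c,\mathbf r)=(\mathbf c^*,\mathbf r^*)$. By Schwarz reflection, $f^*$ is smooth up to the boundary away from the vertices of $\mathcal M$. Near a vertex $v$, it is a holomorphic function of $\xi$. It is therefore smooth at $v$ if $\gamma_v=1$, and in every case its derivatives of order $j=1,2$ are $O(\varrho^{\gamma_v-j})$.

Suppose that $\gamma_v\ne1$. The faces touching $v$ contribute $O(h^{2\gamma_v})$ to $E_D(g-f^*)$. The other faces near $v$ contribute at most

$$
Ch^2\int_{h/C}^{C}\varrho^{2\gamma_v-3}\,d\varrho\le Ch^{2\min\{1,\gamma_v\}}.
$$

Hence $E_D(g-f^*)\le Ch^{2\gamma}$. Also, $f^*$ is Hölder continuous with exponent $\gamma$, so $\sup|g-f^*|\le Ch^\gamma$.

The polygon $g(\Gamma_k)$ is inscribed in the circle $\partial P_k^*$, with central angles $\theta_j\le Ch^\gamma$ that sum to $2\pi$. Thus

$$
|P_k^*|-A_k(g)=\frac{|P_k^*|}{2\pi}\sum_j(\theta_j-\sin\theta_j)\le Ch^{2\gamma}.
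$$

By (2.3),

$$
E(g,\mathbf r^*)\le2E_D(g-f^*)+\sum_k\big(|P_k^*|-A_k(g)\big)\le Ch^{2\gamma},
$$

and (6.4) gives the stated rate.

Finally, apply to $\chi=f_h-e_h-g$ the discrete Sobolev inequality $\sup|\chi-\bar\chi|\le C|\log h|^{1/2}\|\nabla\chi\|_{L^2}$, where $\bar\chi$ is the mean of $\chi\in X_h$ [6]. This proves (6.3). ∎

**Corollary 6.3.** *Suppose that the holes are circular and that the quasi-uniform meshes $\mathcal T_h$ satisfy Assumption 3.3. For $0<\tau<1$, Algorithm 4.1 reaches $E_D(\mathbf f^{(\nu)}-\hat{\mathbf f})\le\tau$ within $C|\log h|/\tau$ linear solves.*

*Proof.* Since $n_k\le C/h$, it suffices by (4.1) to bound $d$ independently of $h$. Let $u$ minimize $E_D-\ell$ over $H^1$, without constraints. It is smooth in $U_2$, harmonic outside the support of $\sigma$, and satisfies the Neumann condition. Using even reflection at the boundary, we see that it is real analytic in $\xi$ near every vertex. So it obeys the interpolation bounds just proved for $f^*$.

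The map $f^\circ$ minimizes $E_D-\ell_h$ over $X_h$. By Lemma 6.1, $f^\circ-e_h$ is within $Ch$ of the Ritz projection of $u$ in the $H^1$ seminorm. Hence $\|\nabla(f^\circ-e_h-I_hu)\|_{L^2}\le Ch^\gamma$. By the discrete Sobolev inequality, $f^\circ\to u$ uniformly on $\partial\mathcal M$ up to translation. Therefore $d$ is bounded. ∎

*Remark 6.4.* For unit disks $K_k$, (6.2) and (6.3) also give $\mathbf c_h\to\mathbf c^*$, so the computed disks are disjoint for small $h$. Away from $p$, the maps $r_{h,m}/(f_h-c_{h,m})$ then converge uniformly to a conformal map onto the unit disk with $m-1$ circular holes. Under Assumption 3.3, they are injective on $\mathcal M_0$. For $m=1$, the limit is the Riemann map sought in [16].

## 7. Concluding remarks

We have shown that the conformal map onto a domain with prescribed convex holes is determined by a convex CEM problem in the map itself. For circular holes and 3-connected meshes with positive cotangent weights, the discrete solution is unique up to translation and injective outside one face. It is computed by a sequence of embeddings, and it converges to Koebe's map away from the pole under quasi-uniform refinement.

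Problem (3.2) replaces the nonconvex problem of [16] and does not describe the local minimizers of that problem. On a finite mesh, a boundary vertex with $\hat\lambda_j=0$ may lie strictly inside its disk, and disjointness of the disks is proved only for fine meshes. Injectivity of the discrete map is proved only for circular holes. We have not run numerical experiments, so the practical speed of Algorithm 4.1 remains to be measured.
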